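# Lower Bounds on the Data Required for Global Identifiability of Fractional Order Battery Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery circuit made of an ohmic resistor and $n$ parallel pairs of a resistor and a constant phase element (CPE) has $3n+1$ parameters. This paper shows that about $4n$ noise-free readings, fixed in advance, are needed to distinguish all such circuits. For every $n$, different circuits with positive elements are constructed that agree on the first $4n-1$ samples of the Grünwald–Letnikov model, for every input applied from rest. The same is done for any $4n-1$ prescribed instants of the continuous-time step response, and for any $2n-1$ prescribed impedance frequencies. These bounds are exact for nearly ideal capacitors: on a compact set of parameters with distinct time constants, $4n$ samples or $2n$ frequencies suffice when the exponents are close enough to one. For arbitrary linear readings, and any compact rectangle of exponents and relaxation rates, the minimum number of readings lies between $4n+1-\beta(n)$ and $4n$, where $\beta(n)$ is the number of ones in the binary expansion of $n$. It is therefore exactly $4n$ when $n$ is a power of two.

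**Index Terms.** Identifiability, Fractional order systems, Batteries, Experiment design, Lower bounds.

## I. Introduction

Structural identifiability asks whether the input-output behaviour of a model determines its parameters [1]. An experiment returns only finitely many numbers, so it is also necessary to know how many are enough. For the generalised Randles circuit [2], with $n$ resistor-capacitor pairs, the answer is the parameter count $2n+1$. This paper shows that the parameter count gives the wrong answer once the capacitors are replaced by constant phase elements (CPEs).

The identifiability of commensurate fractional order systems was studied in [3]. Alavi, Mahdi, Jacob, Payne and Howey [4] treated non-commensurate fractional order equivalent circuit models (FO-ECMs) through the coefficients of a discretised transfer function. They obtained global identifiability for one CPE and finitely many solutions for two, and stated the latter conclusion for any finite number of CPEs. Reference [5] gives better conditioned equations for a two-CPE model, and [6] studies practical identifiability by Bayesian inference. For a data length $T$, the coefficient map of [4], [5] has $2n(T+1)+1$ entries, whereas the record contains $T$ voltages. Those results thus leave open how short a record can be.

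Two general bounds are available. Counting dimensions shows that $3n+1$ readings are necessary. Sontag [7] proved that $2r+1$ generic experiments separate all distinguishable members of an analytic family with $r$ parameters, which gives $6n+3$ here. In the related problem of mixtures of $n$ univariate Gaussians, $4n-2$ moments are known to suffice; see [8]. No lower bound above the parameter count appears to be known for FO-ECMs.

This paper proves the following, for experiments fixed in advance.

- For every $n$, global identifiability requires at least $4n$ consecutive samples of the discretised model, $4n$ samples of the step response, or $2n$ impedance frequencies (Proposition 2). These numbers suffice on compact parameter sets with distinct time constants, if the exponents are sufficiently close to one (Proposition 1).
- No linear experiment succeeds with fewer than $4n+1-\beta(n)\ge 4n-\log_2 n$ readings. This holds even if all exponents and relaxation rates are known to lie in one arbitrarily small rectangle (Proposition 3). On every compact rectangle, $4n$ suitably designed linear readings suffice (Proposition 4).

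The first pair of results uses the orthogonality relations of rational interpolation [9]. The indistinguishable circuits arise from rational functions with prescribed real critical points. Such functions are the subject of [10], although the construction below is direct. The second lower bound rests on a theorem of Cohen and Handel [11], with an additional argument that keeps all resistances positive. Topological bounds on numbers of measurements have been used before in quantum tomography [12]. The upper bound in Proposition 4 adapts the method of Buczyński, Januszkiewicz, Jelisiejew and Michałek [13].

## II. Model Structure

The FO-ECM is a resistor $R_\infty$ in series with $n$ branches. Branch $i$ is a resistor $R_i$ in parallel with a CPE of impedance $1/(C_is^{\alpha_i})$. The vector of all $3n+1$ parameters is denoted by $\theta$. With the relaxation rates $\kappa_i=1/(R_iC_i)$, the impedance is

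$$Z(s,\theta)=R_\infty+\sum_{i=1}^n\frac{R_i\kappa_i}{s^{\alpha_i}+\kappa_i}.\tag{1}$$

Powers and logarithms take their principal values.

**Definition 1.** The *shape* of branch $i$ is $q_i=(\alpha_i,\kappa_i)$. A circuit is *admissible* if $R_\infty,R_i,C_i>0$, $0<\alpha_i<1$, and its $n$ shapes are distinct. The limiting circuits with all $\alpha_i=1$ are called *ideal*. □

Let $T_s$ be the sampling period and put $\lambda_i=T_s^{\alpha_i}\kappa_i$. The Grünwald–Letnikov model of [4], with current $u$, voltage $y$ and zero initial state, is

$$x_{i,k+1}=\sum_{j=0}^k a_{i,j}x_{i,k-j}+R_i\lambda_iu_k,\qquad y_k=R_\infty u_k+\sum_{i=1}^n x_{i,k},$$

where $a_{i,0}=\alpha_i-\lambda_i$ and $a_{i,j}=(-1)^j\binom{\alpha_i}{j+1}$ for $j\ge1$. By the binomial series, its transfer function is

$$H(z,\theta)=R_\infty+\sum_{i=1}^n\frac{R_i\lambda_i}{z(1-1/z)^{\alpha_i}+\lambda_i}=\sum_{j\ge0}h_j(\theta)z^{-j},\tag{2}$$

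and $y_k=\sum_{j=0}^k h_ju_{k-j}$.

**Remark 1.** In [4], the coefficients $a_{i,j}$ with $j>T$ are discarded. This does not change the first $T$ outputs, so (2) describes the same records. □

## III. Identifiability from Finitely Many Readings

**Definition 2.** A *linear reading* is a real function of the form

$$\theta\mapsto cR_\infty+\sum_{i=1}^nR_if(q_i),\tag{3}$$

where $c$ is a constant and $f$ is continuous. A fixed list of $N$ readings defines the *reading map* $\mathcal M$, with values in $\mathbb R^N$. The list *globally identifies* a set of circuits if, within that set, $\mathcal M(\theta)=\mathcal M(\theta')$ implies that $\theta$ and $\theta'$ differ at most in the order of their branches. □

A voltage sample produced from rest by a known current is a linear reading. So are the real and imaginary parts of an impedance value, and all linear combinations of these quantities. Three *standard experiments* with $N$ readings are considered first.

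- **(E1) Discrete record.** The readings are $h_0,\dots,h_{N-1}$. They determine $y_0,\dots,y_{N-1}$ for every input, and are determined by these outputs when $u_0\ne0$.
- **(E2) Step test.** The readings are the values of the step response of (1) at arbitrary instants $0<t_1<\dots<t_N$.
- **(E3) Impedance test.** The readings are the values of $Z$ on a set of $N$ distinct points of $\mathbb C\setminus(-\infty,0]$ that is closed under conjugation. They amount to $N$ real numbers. Spectroscopy at $m$ positive frequencies is a case with $N=2m$.

Write $G(\zeta,\theta)$ for $H(z,\theta)$ in (E1), and for $Z(s,\theta)$ in (E2) and (E3). Then $\mathcal M(\theta)=\mathcal E_NG(\cdot,\theta)$ for a linear operator $\mathcal E_N$. In (E2), this operator evaluates

$$\frac1{2\pi\mathrm i}\int_\gamma e^{st}G(s)\,\frac{ds}{s}\tag{4}$$

at $t_1,\dots,t_N$. Here $\gamma$ is the boundary of $\{|s|\ge1,\ |\arg s|\le3\pi/4\}$, traversed from the lower to the upper half-plane. In all three cases these formulas define $\mathcal M$ as a smooth map for $0<\alpha_i<4/3$, so it can be differentiated at ideal circuits.

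## IV. Standard Battery Experiments

The following coordinates treat the three experiments together. In each case $\varepsilon_i=1-\alpha_i$.

| | $b_i$ | $p_i$ | $S(\zeta)$ | $I$ |
|---|---|---|---|---|
| (E1) | $R_i\lambda_i$ | $1-\lambda_i$ | $(\zeta-1)\log(1-1/\zeta)$ | $(0,1)$ |
| (E2), (E3) | $R_i\kappa_i$ | $-\kappa_i$ | $\zeta\log\zeta$ | $(-\infty,0)$ |

The map $\theta\mapsto(R_\infty,b,p,\varepsilon)$ is a smooth change of coordinates. Any $b_i>0$ and $p_i\in I$ give positive $R_i$ and $C_i$. At an ideal circuit,

$$G=R_\infty+\sum_{i=1}^n\frac{b_i}{\zeta-p_i},$$

and differentiation of (1) and (2) gives

$$\frac{\partial G}{\partial R_\infty}=1,\quad \frac{\partial G}{\partial b_i}=\frac1{\zeta-p_i},\quad \frac{\partial G}{\partial p_i}=\frac{b_i}{(\zeta-p_i)^2},\quad \frac{\partial G}{\partial\varepsilon_i}=\frac{b_iS(\zeta)}{(\zeta-p_i)^2}.\tag{5}$$

Let $Q(\zeta)=\prod_i(\zeta-p_i)$, and let $\mathcal P_d$ be the space of real polynomials of degree at most $d$.

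### A. Integer-order models

The following classical fact is needed later.

**Lemma 1.** *Let $Q$ and $\tilde Q$ be the denominators of two ideal circuits, let $A\in\mathcal P_{2n}$, and let $N\ge2n+1$. If $\mathcal E_N(A/(Q\tilde Q))=0$, then $A=0$.*

*Proof.* In (E1), the hypothesis gives $A=O(z^{-1})$ at infinity. In (E3), $A$ has more than $2n$ zeros. In (E2), the step response is annihilated by $\partial_tQ(\partial_t)\tilde Q(\partial_t)$, an operator of order $2n+1$ with real characteristic roots. By Rolle's theorem, it either has at most $2n$ zeros or vanishes identically. □

Applying the lemma to the difference of two transfer functions shows that $2n+1$ readings globally identify the ideal circuits with distinct time constants.

### B. Fractional-order models

For distinct $p_1,\dots,p_n$, consider the functions

$$W_p(A,B)=\frac{A+SB}{Q^2},\qquad A\in\mathcal P_{2n},\quad B\in\mathcal P_{2n-2}.\tag{6}$$

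The pairs $(A,B)$ form a space of dimension $4n$. Expand $A/Q^2$ and $B/Q^2$ in partial fractions. The residues of $B/Q^2$ sum to zero, since it is $O(\zeta^{-2})$. Hence this space has a basis corresponding to the $3n+1$ derivatives (5) and the $n-1$ functions

$$\psi_i=S(\zeta)\Big(\frac1{\zeta-p_i}-\frac1{\zeta-p_n}\Big),\qquad 1\le i<n.\tag{7}$$

The coefficient of $\psi_i$ in $W_p(A,B)$ is $\operatorname{Res}_{p_i}(B/Q^2)$.

**Lemma 2.** *Fix a standard experiment with $N$ readings.*

*(a) If $N=4n$ and $\mathcal E_NW_p(A,B)=0$, then $A=B=0$.*

*(b) If $N=4n-1$, there are a compact convex set $\Sigma$ and a continuous injective family $(J_v)_{v\in\Sigma}$ of monic polynomials of degree $2n-2$, both independent of $p$, with the following properties. Each $J_v$ has $2n-2$ simple zeros in $I$. If $(A,B)\ne0$ and $\mathcal E_NW_p(A,B)=0$, then $B$ is a nonzero multiple of some $J_v$.*

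*Proof.* Put $M=N-2n-1$, which is $2n-1$ in (a) and $2n-2$ in (b). Suppose that $\mathcal E_NW_p(A,B)=0$. By Lemma 1, $B=0$ implies $A=0$, so only $B$ has to be examined.

In (E1),

$$S(z)=-1+\int_0^1\frac{1-x}{z-x}\,dx.$$

Thus $A+SB$ differs by a polynomial from $\int_0^1 B(x)(1-x)(z-x)^{-1}dx$. The hypothesis says that $A+SB=O(z^{-M-1})$. The coefficients of $z^{-1},\dots,z^{-M}$ therefore give

$$\int_0^1x^jB(x)(1-x)\,dx=0,\qquad0\le j<M.\tag{8}$$

In (E3), let $\Pi$ be the monic polynomial of degree $N$ that vanishes at the measurement points. It is real and has constant sign on $(-\infty,0]$. For $0\le j<M$, the function $s^j(A+SB)/\Pi$ is holomorphic off $(-\infty,0]$, bounded near zero, and $O(|s|^{-2})$ at infinity. The jump of $S$ across the cut is $2\pi\mathrm ix$. Cauchy's theorem gives

$$\int_{-\infty}^0x^jB(x)\frac{x}{\Pi(x)}\,dx=0,\qquad0\le j<M.\tag{9}$$

A nonzero solution $B$ of (8) or (9) changes sign at least $M$ times in $I$. Otherwise it could not be orthogonal to the polynomial whose zeros are its sign changes. This proves (a) for (E1) and (E3).

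For $M=2n-2$, a nonzero solution exists by counting dimensions. Every nonzero solution has degree $2n-2$ and simple zeros, all in $I$. The monic solution is unique, because the difference of two would be a solution of smaller degree. This proves (b) for (E1) and (E3), with $\Sigma$ a single point.

In (E2), let $w(t)$ be (4) with $G=W_p(A,B)$. Differentiating under the integral and collapsing $\gamma$ onto the cut gives

$$\partial_tQ(\partial_t)^2w(t)=\int_{-\infty}^0e^{xt}B(x)|x|\,dx=t^{-2}\widehat B(1/t),\tag{10}$$

where

$$\widehat B(y)=\sum_j(-1)^j(j+1)!\,B_jy^j\quad\text{for}\quad B(x)=\sum_jB_jx^j.$$

The operator in (10) is a product of $2n+1$ real factors $\partial_t-a=e^{at}\partial_te^{-at}$. By Rolle's theorem, each factor loses at most one zero in $[t_1,t_N]$. Hence $\widehat B$ has at least $M$ distinct zeros in $[1/t_N,1/t_1]$. This proves (a).

For (b), take

$$\Sigma=\{v:\ 1/t_N\le v_1\le\dots\le v_{2n-2}\le1/t_1\},$$

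and let $J_v$ be the monic polynomial for which $\widehat{J_v}(y)$ is proportional to $\prod_l(y-v_l)$. This family is continuous and injective, and every nonzero $B$ under consideration is a multiple of one of its members.

It remains to locate the zeros of $J_v$. Laguerre's rule of signs states that a Laplace transform has no more real zeros, counted with multiplicity, than the transformed function has sign changes [14, Part V, Ch. 1]. By the second equality in (10), $J_v$ therefore changes sign $2n-2$ times in $I$. □

Call a set $\mathcal K$ of positive vectors $(R_\infty,R_1,\dots,R_n,C_1,\dots,C_n)$ *separated* if it is compact and $R_1C_1<\dots<R_nC_n$ throughout it.

#### 1) Sufficiency of $4n$ readings near ideal capacitors

**Proposition 1.** *For every standard experiment with $4n$ readings and every separated set $\mathcal K$, there is $\eta>0$ such that $\mathcal M$ is one-to-one, with Jacobian of rank $3n+1$, on the circuits with element values in $\mathcal K$ and exponents in $[1-\eta,1]$.*

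The proof has two steps.

*Step 1:* At an ideal circuit with values in $\mathcal K$, the derivatives (5) are part of a basis of the space (6). By Lemma 2(a), their readings are linearly independent. The Jacobian thus has full rank there, and by compactness it has full rank on the stated set for small $\eta$.

*Step 2:* Suppose that injectivity fails for every $\eta$. Then there are pairs $\theta_\nu\ne\theta'_\nu$ with equal readings that converge to ideal circuits with values in $\mathcal K$. The two limits have equal readings, so they coincide by Lemma 1 and the ordering of the time constants. By Step 1, $\mathcal M$ is one-to-one near that common limit, which is a contradiction. □

#### 2) Insufficiency of $4n-1$ readings

**Proposition 2.** *For every standard experiment with $4n-1$ readings, there are a separated set $\mathcal K$ and $\eta>0$ such that the following hold for every $\alpha\in(1-\eta,1)^n$.*

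*(a) There are two admissible circuits with values in $\mathcal K$ that have identical readings and different transfer functions. The first has exponent vector $\alpha$, and that of the second can be required to be arbitrarily close to $\alpha$.*

*(b) There is an admissible circuit with values in $\mathcal K$ and exponent vector $\alpha$ at which the Jacobian of the readings has rank less than $3n+1$.*

*In particular, neither $4n-1$ samples in (E1) or (E2), nor $2n-1$ frequencies, globally identify the admissible circuits.*

The proof has three steps. The readings are first matched with the help of the artificial terms (7). The poles are then chosen so that these terms disappear.

*Step 1:* Extend the experiment by one last reading: the next sample in (E1), a later instant in (E2), or a new positive real point in (E3). Let $\mathcal E$ and $\mathcal M$ refer to the extended experiment, and put $e=(0,\dots,0,1)\in\mathbb R^{4n}$.

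Take $\Sigma$ and $J_v$ from Lemma 2(b) for the original experiment. The zeros $x_1(v)<\dots<x_{2n-2}(v)$ of $J_v$ are continuous in $v$. By compactness, some $p_*\in I$ exceeds all of them for all $v$. For $(v,\tau)$ in the compact convex set $X=\Sigma\times[0,1]^{n-1}$, define $p=p(v,\tau)$ by

$$p_i=(1-\tau_i)x_{2i-1}(v)+\tau_ix_{2i}(v)\quad(i<n),\qquad p_n=p_*.$$

These vectors form a compact subset of $\{p\in I^n:p_1<\dots<p_n\}$.

Fix positive $R_\infty,b_1,\dots,b_n$, and let $\theta=\theta(p,\varepsilon)$ be the corresponding circuit. Consider the following $4n$ equations in the $4n$ unknowns $(\theta',r_1,\dots,r_{n-1})$:

$$\mathcal M(\theta')+\sum_{i<n}r_i\,\mathcal E\psi_i=\mathcal M(\theta)+\delta e.\tag{11}$$

Here the $\psi_i$ are formed with $p$. For $\delta=0$, a solution is $(\theta,0)$. When also $\varepsilon=0$, the Jacobian in the unknowns consists of the readings of (5) and (7), so it is invertible by Lemma 2(a).

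The implicit function theorem applies uniformly on the compact set of vectors $p$. For all small $\varepsilon$ and $\delta$, it gives a solution that is smooth in $(p,\varepsilon,\delta)$ and satisfies $|\theta'-\theta|+|r|=O(|\delta|)$ uniformly. Consequently

$$\rho(p,\varepsilon,\delta)=r/\delta$$

extends continuously to $\delta=0$, where it equals $\partial r/\partial\delta$.

Let $(A_p,B_p)$ be the unique pair with $\mathcal EW_p(A_p,B_p)=e$. It depends continuously on $p$. By Lemma 2(b),

$$B_p=c(p)J_{V(p)},\qquad c(p)\ne0,\quad V(p)\in\Sigma.$$

The leading coefficient $c(p)$ is continuous. So is $V$, because $v\mapsto J_v$ is a homeomorphism onto its image. Differentiating (11) in $\delta$ and taking the coefficient of $\psi_i$ yields

$$\rho_i(p,0,0)=c(p)\operatorname{Res}_{p_i}\frac{J_{V(p)}}{Q^2}.\tag{12}$$

*Step 2:* For fixed small $\varepsilon$ and $\delta$, define continuous functions on $X$ by

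$$F_i(v,\tau)=\operatorname{Res}_{p_i}\frac{J_v}{Q^2}+\frac{\rho_i(p,\varepsilon,\delta)-\rho_i(p,0,0)}{c(p)},\qquad i<n.$$

If $\tau_i$ is $0$ or $1$, then $p_i$ is a zero of $J_v$, and the residue equals $J_v'(p_i)/Q'(p_i)^2$. Since $J_v$ is monic of even degree with simple real zeros, $J_v'(x_{2i-1})<0<J_v'(x_{2i})$. The second term of $F_i$ tends to zero uniformly as $(\varepsilon,\delta)\to0$. For all sufficiently small $\varepsilon$ and $\delta$, therefore,

$$F_i<0\ \text{ when }\tau_i=0,\qquad F_i>0\ \text{ when }\tau_i=1.\tag{13}$$

Let $\operatorname{sat}$ clip each coordinate to $[0,1]$. By Brouwer's theorem, the map

$$(v,\tau)\mapsto\big(V(p(v,\tau)),\ \operatorname{sat}(\tau-F(v,\tau))\big)$$

has a fixed point in $X$. By (13), every $\tau_i$ lies strictly between $0$ and $1$ at this point, so $F=0$ there. Moreover $v=V(p)$, and (12) gives $F=\rho(p,\varepsilon,\delta)/c(p)$.

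Thus, for every sufficiently small $(\varepsilon,\delta)$, some $p=p(v,\tau)$ satisfies $\rho(p,\varepsilon,\delta)=0$. For $n=1$ there are no terms $\psi_i$, and this step is empty.

*Step 3:* The element values of the ideal circuits $\theta(p(v,\tau),0)$ form a separated set. Let $\mathcal K$ be a separated neighbourhood of that set, take $\eta$ small, and fix $\varepsilon\in(0,\eta)^n$.

For small $\delta\ne0$, choose $p$ by Step 2. Then $r=0$, and (11) becomes

$$\mathcal M(\theta')-\mathcal M(\theta)=\delta e.$$

The two circuits agree on the original $4n-1$ readings and differ on the added one. Since $|\theta'-\theta|=O(|\delta|)$ uniformly in $p$, both are admissible and have values in $\mathcal K$ once $\delta$ is small enough. This proves (a).

For $\delta=0$, choose $p$ by Step 2 again. Differentiating (11) with this $p$ held fixed gives $\mathcal M'(\theta)\,\partial_\delta\theta'=e$. Hence $\partial_\delta\theta'$ is a nonzero vector annihilated by the first $4n-1$ rows of the Jacobian. This proves (b).

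Finally, any $2n-1$ frequencies together with one positive real point form an experiment (E3) with $4n-1$ readings. □

Part (b) means that, under additive Gaussian noise of fixed covariance, the Fisher information matrix is singular at a circuit whose branches are distinct and have positive resistances.

**Remark 2.** For (E1) with $n=2$, equation (8) gives $J=z^2-\frac45z+\frac1{10}$. At $p=(\frac35,\frac7{10})$,

$$\frac{J}{Q^2}=\frac{-2}{(z-\frac35)^2}+\frac{3}{(z-\frac7{10})^2},$$

which has no residues. The time constants of this ideal circuit are $5T_s/2$ and $10T_s/3$. A variation of the exponents in the ratio $b_1\,d\varepsilon_1:b_2\,d\varepsilon_2=-2:3$ can be cancelled, to first order, in the first seven samples by varying the other parameters. In general, the absence of residues means that $J/Q^2$ is the derivative of a rational function whose critical points are the zeros of $J$. □

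**Remark 3.** The restriction on the exponents in Proposition 1 cannot simply be removed. For $n=1$, the first four readings in (E1) are

$$R_\infty,\qquad b_1,\qquad b_1a_{1,0},\qquad b_1\big(a_{1,0}^2+\tfrac12\alpha_1(1-\alpha_1)\big).$$

They are unchanged when $\alpha_1$ is replaced by $1-\alpha_1$ with $b_1$ and $a_{1,0}$ fixed. Both circuits are admissible if $a_{1,0}<\min(\alpha_1,1-\alpha_1)$. This reflects the symmetry of $a_{1,1}$ observed in [4]. □

## V. Arbitrary Linear Experiments

This section allows every linear reading (3), and the exponents need not be close to one. A *rectangle* is a product of two compact intervals of positive length contained in $(0,1)\times(0,\infty)$. For a rectangle $\Omega$, let $\mathcal D_n(\Omega)$ be the set of admissible circuits with all shapes in $\Omega$.

### A. Lower bound

Let $\mathcal B_k$ be the space of unordered $k$-point subsets of the plane. Let $\xi_k$ be the real vector bundle of rank $k$ over $\mathcal B_k$ whose fibre over a subset consists of the signed measures on that subset. Cohomology is taken with coefficients in $\mathbb Z/2$. Write $w$ for the total Stiefel–Whitney class and $\bar w=w^{-1}$ for its dual.

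**Lemma 3** (Cohen and Handel [11]; see also the planar case of [15, Theorem 2.13]). *For every $k\ge1$, the class $\bar w_{k-\beta(k)}(\xi_k)$ is nonzero.* □

This lemma forces linear dependences among the responses of different branches. Such a dependence does not yet give two $n$-branch circuits, because too many of its coefficients may have the same sign. A median is used below to balance the signs.

**Proposition 3.** *If $N$ linear readings globally identify $\mathcal D_n(\Omega)$ for some rectangle $\Omega$, then $N\ge4n+1-\beta(n)$.*

The proof has three steps.

*Step 1:* Collect the readings as $cR_\infty+\sum_iR_if(q_i)$, with $c\in\mathbb R^N$ and $f:\Omega\to\mathbb R^N$. Since $R_\infty$ is identified, $c\ne0$. Let $g:\Omega\to\mathbb R^{N-1}$ be $f$ followed by a linear map with kernel $\mathbb Rc$.

It is claimed that $\int g\,d\sigma\ne0$ for every nonzero finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $\Omega$ with at most $n$ atoms of each sign.

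Suppose otherwise. After a change of sign, $\sigma^+$ has $a$ atoms and $\sigma^-$ has $a'\le a$ atoms. Let $\mu$ consist of unit masses at $a-a'$ atoms of $\sigma^+$ and at $n-a$ new points of $\Omega$. Then $\sigma^++\mu$ and $\sigma^-+\mu$ are different positive measures, each with exactly $n$ atoms.

Take their atoms as shapes and their masses as branch resistances. The resulting branch contributions to the readings differ by a multiple of $c$. A suitable choice of two positive ohmic resistances cancels this difference. This contradicts global identification and proves the claim.

*Step 2:* Identify the interior of $\Omega$ with the plane, and put $k=2n+1$. For $\sigma$ in a fibre of $\xi_k$, let $\operatorname{med}\sigma$ be the median of its $k$ weights, including any zero weights. This function is continuous and odd. If it vanishes, at most $n$ weights are positive and at most $n$ are negative. By Step 1,

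$$\sigma\mapsto\Big(\int g\,d\sigma,\ \operatorname{med}\sigma\Big)\in\mathbb R^N\tag{14}$$

is a continuous odd map with no zero on the unit sphere bundle of $\xi_k$.

*Step 3:* Let $L$ be the tautological line bundle over the projective bundle $P(\xi_k)$, and put $x=w_1(L)$. The map (14) defines a nowhere vanishing section of $L^{\oplus N}$. Hence $x^N=0$.

By the projective bundle theorem, $H^*(P(\xi_k))$ is free over $H^*(\mathcal B_k)$ with basis $1,x,\dots,x^{k-1}$, and

$$x^k=\sum_{i=1}^kw_i(\xi_k)x^{k-i}.$$

Let $d_j$ be the coefficient of $x^{k-1}$ in $x^{k-1+j}$, with $d_j=0$ for $j<0$. Then $d_0=1$ and $d_j=\sum_{i\ge1}w_i(\xi_k)d_{j-i}$ for $j\ge1$. This is the recursion that defines $\bar w_j(\xi_k)$.

Lemma 3 now gives $x^{2k-1-\beta(k)}\ne0$. Since $\beta(2n+1)=\beta(n)+1$,

$$N\ge2k-\beta(k)=4n+1-\beta(n).\qquad\square$$

### B. Upper bound

A vector-valued map is *$k$-regular* if its values at any $k$ distinct points are linearly independent. The next lemma is a version of the planar construction in [13] that tolerates perturbations.

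**Lemma 4.** *For every $k\ge2$, there are a polynomial map $g:\mathbb R^2\to\mathbb R^{2k-1}$ and $\eta>0$ with the following property. If $U$ is a closed square centred at zero with side at most $\eta$, then every smooth map $\tilde g$ with $\|\tilde g-g\|_{C^{k-1}(U)}\le\eta$ is $k$-regular on $U$.*

*Proof.* Let $\mathfrak m=(x,y)\subset\mathbb C[x,y]$. Let $\mathcal A$ be the cone of linear functionals on $\mathbb C[x,y]/\mathfrak m^k$ that vanish on an ideal of codimension at most $k$.

By Briançon's theorem [16], the ideals of codimension $j$ supported at the origin form a variety of dimension $j-1$. Each is annihilated by a $j$-dimensional space of functionals. The Zariski closure of $\mathcal A$ is thus a cone of dimension at most $2k-1$. A generic list of $2k-1$ linear forms has no common zero on this cone other than the origin. These forms are polynomials of degree less than $k$, and they may be chosen real because real choices are Zariski dense. Take them as the components of $g$.

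Suppose that no $\eta$ works. Then there are squares $U_\nu$ shrinking to zero, maps with $\|\tilde g_\nu-g\|_{C^{k-1}(U_\nu)}\to0$, and nonzero signed measures $\sigma_\nu$ on $k$ points of $U_\nu$ such that $\int\tilde g_\nu\,d\sigma_\nu=0$.

Polynomials of degree less than $k$ interpolate arbitrary values at $k$ points. Hence $\sigma_\nu$ can be scaled so that the largest modulus among its moments of degree less than $k$ is one. Along a subsequence, these moments converge and define a nonzero real functional $\Lambda$ on polynomials modulo $\mathfrak m^k$.

For a smooth function $\varphi$ and points $q_0,\dots,q_{k-1}$ of a square, the Kergin polynomial

$$K\varphi(q)=\sum_{j=0}^{k-1}\int_{\Delta_j}D^j\varphi\Big(\sum_{l=0}^jt_lq_l\Big)[q-q_0,\dots,q-q_{j-1}]\,dt$$

agrees with $\varphi$ at these points [17]. Here $\Delta_j$ is the standard simplex, of volume $1/j!$. For nodes in $U_\nu$, the coefficients of $K\varphi$ are bounded by a fixed multiple of $\|\varphi\|_{C^{k-1}(U_\nu)}$. For fixed $\varphi$, they tend to its Taylor coefficients at zero.

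Replacing each integrand by its Kergin polynomial shows that $\int\varphi\,d\sigma_\nu\to\Lambda(\varphi)$ for every polynomial $\varphi$, and that $\int(\tilde g_\nu-g)\,d\sigma_\nu\to0$. Therefore $\Lambda(g)=0$.

The bilinear form $(\varphi,\chi)\mapsto\Lambda(\varphi\chi)$ is a limit of forms of rank at most $k$. Its kernel is therefore an ideal of codimension at most $k$. This ideal contains $\mathfrak m^k$ and is annihilated by $\Lambda$. Thus $\Lambda$ is a nonzero element of $\mathcal A$, contrary to the choice of $g$. □

**Proposition 4.** *(a) For every sampling period and every shape $q_*\in(0,1)\times(0,\infty)$, there are a rectangle $\Omega$ centred at $q_*$ and $4n$ finite input sequences whose final voltage samples in the model (2) globally identify $\mathcal D_n(\Omega)$.*

*(b) For every rectangle $\Omega$, there are $4n$ linear readings that globally identify $\mathcal D_n(\Omega)$. Each is a finite linear combination of voltage samples of (2), with sampling periods drawn from any prescribed open interval of positive numbers.*

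The proof has three steps. Put $k=2n$, and take $g$ and $\eta$ from Lemma 4.

*Step 1:* One reading is $h_0=R_\infty$. For $j\ge1$, $h_j=\sum_iR_if_j(q_i)$, where

$$\sum_{j\ge1}f_j(\alpha,\kappa)z^{-j}=\frac{\lambda}{Y+\lambda},\qquad Y=z(1-1/z)^\alpha,\quad\lambda=T_s^\alpha\kappa.\tag{15}$$

For a fixed sampling period, $\sum_{j=0}^mc_jh_j$ is the output $y_m$ for the input $u_j=c_{m-j}$. Two circuits have at most $k$ shapes between them. It therefore suffices to find a $k$-regular map on $\Omega$ whose $2k-1=4n-1$ components are linear combinations of the $f_j$.

*Step 2:* For (a), it is first shown that the Taylor polynomials of degree $k-1$ of the $f_j$ at $q_*$ span all polynomials of degree less than $k$. This property is unaffected by using the coordinates $(\alpha,\lambda)$ and dividing (15) by $\lambda$.

If it failed, a nonzero operator $\sum c_{ab}\partial_\alpha^a\partial_\lambda^b$, evaluated at $(\alpha_*,\lambda_*)$, would annihilate $(Y+\lambda)^{-1}$ for all large $z$. With $\ell=\log(1-1/z)$, this reads

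$$\sum_a\ell^a\Phi_a(Y)=0,\qquad \Phi_a=(Y\partial_Y)^a\sum_bc_{ab}\,\partial_Y^b\frac1{Y+\lambda_*}.\tag{16}$$

By analyticity, (16) holds for all $z>1$. Some $\Phi_a$ is nonzero, because $Y\partial_Y$ raises the order of a pole at $-\lambda_*\ne0$.

Clear the denominators in (16) and cancel common powers of $Y$. This gives $\sum_a\ell^a\pi_a(Y)=0$, with polynomials $\pi_a$ that do not all vanish at zero. As $z\downarrow1$, one has $\ell\to-\infty$, and $Y\ell^a\to0$ for every $a$. The nonzero polynomial $\sum_a\pi_a(0)\ell^a$ would then tend to zero, which is impossible.

Hence some linear combinations of the $f_j$ agree with $g(q-q_*)$ through order $k-1$ at $q_*$. By Lemma 4, they form a $k$-regular map on a sufficiently small square. This proves (a).

*Step 3:* For (b), let $\mathcal F$ be the closure in $C^{k-1}(\Omega)$ of the span of all $f_j$, with $T_s$ ranging over the prescribed interval. Expanding (15) in powers of $\lambda/Y$ gives

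$$f_j=(-1)^{j-1}T_s^{j\alpha}\kappa^j+\sum_{1\le l<j}\chi_{j,l}(\alpha,T_s)\kappa^l$$

with smooth coefficients $\chi_{j,l}$.

Suppose that $\mathcal F$ contains $\chi(\alpha)\kappa^l$ for every smooth $\chi$ and every $1\le l<j$. Then it contains $T_s^{j\alpha}\kappa^j$. Differentiation with respect to $\log T_s$ shows that it contains $\alpha^aT_s^{j\alpha}\kappa^j$ for all integers $a\ge0$. By polynomial approximation, it contains $\chi(\alpha)\kappa^j$ for every smooth $\chi$.

By induction, $\mathcal F$ contains $\kappa$ times every polynomial in $(\alpha,\kappa)$. Since $\kappa>0$ on $\Omega$, it contains all smooth functions.

Let $\phi$ be an affine bijection from $\Omega$ onto a square $U$ as in Lemma 4. The components of $g\circ\phi$ can be approximated arbitrarily well in $C^{k-1}(\Omega)$ by finite combinations of the $f_j$. By Lemma 4, a sufficiently close approximation is $k$-regular. This proves (b). □

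Propositions 3 and 4 show that, for every rectangle, the least number $N_n(\Omega)$ of linear readings that globally identify $\mathcal D_n(\Omega)$ satisfies

$$4n+1-\beta(n)\le N_n(\Omega)\le4n.$$

The two bounds coincide when $n$ is a power of two. On any rectangle, the seven-parameter circuit studied in [4] thus requires exactly eight linear readings, and the thirteen-parameter circuit with four CPEs requires exactly sixteen.

## VI. Conclusions

Replacing $n$ capacitors by CPEs adds $n$ parameters, but it raises the number of readings needed for global identifiability in the three standard experiments from $2n+1$ to at least $4n$. This bound is attained on separated parameter sets when the exponents are close to one. No other linear experiment can lower it by more than $\log_2n$, and $4n$ is the exact minimum on every rectangle when $n$ is a power of two.

The bounds concern experiments fixed in advance that must distinguish all circuits in a set. They do not exclude smaller experiments for generic circuits. The exact number of standard readings needed over the whole range of exponents remains open, as does the value of $N_n(\Omega)$ when $n$ is not a power of two.
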